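# A Short Regret Analysis of the Online Distributed Algorithm for Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the online distributed primal-dual algorithm of Chatterjee and Kalaimani for DC optimal power flow (DC-OPF), and give a short, self-contained proof of its $O(\sqrt T)$ regret bound under the same assumptions and step sizes. The original proof follows the distance of each multiplier from the network average through time, using a geometric mixing theorem. Here that stage is removed. Averaging lowers the squared norm of the multipliers, and this decrease absorbs the network term in the same round. The leading constant improves from order $N^4/\eta$ to order $N/\eta$, where $N$ is the number of buses and $\eta$ bounds the nonzero averaging weights from below. The same summation identity bounds the constraint violation. Two examples show that two of the originally printed constants need correction, and that the factor $1/\eta$ is necessary.

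## I. Introduction

Renewable generation and volatile prices often force a grid operator to dispatch power before its cost is known. Online convex optimization models this by revealing each cost function only after the decision is taken. An algorithm is then judged by its *regret* against the best fixed dispatch, and by its accumulated *violation* of power balance.

Chatterjee and Kalaimani [1] proposed such an algorithm for DC-OPF, in which buses communicate only with their neighbours. Their main theorem bounds the regret over $T$ rounds by
$$K_1+K_2\sqrt T+K_3\ln T+K_4/\sqrt T .$$
This paper proves that theorem by expanding two squares and applying one elementary inequality for doubly stochastic matrices.

### A. Related Work

The algorithm of [1] builds on the offline DC-OPF scheme of Mohammadi, Kar and Hug [2] and on the Arrow–Hurwicz–Uzawa method [3]. Its analysis is close to that of Lee and Zavlanos [4] for inequality constraints, and has three stages. The Lagrangian is first compared at the average multiplier. The deviation from that average is then bounded by the perturbed consensus lemma of Ram, Nedić and Veeravalli [5]. Finally, the resulting convolutions of step sizes with geometric weights are summed. A separate disagreement estimate also appears in [6], in the recent work [7], and in the monograph [8]. We know of no other proof of the theorem of [1].

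Our ingredients are classical. The projected gradient estimate and the summation with steps $1/\sqrt t$ are due to Zinkevich [9]. Adding primal and dual squared distances is the usual argument for saddle-point methods; see [3] and, for a networked online algorithm, [10]. Lemma 1 below is a vertex-by-vertex variant of the variance-decrease estimates of Nedić, Olshevsky, Ozdaglar and Tsitsiklis [11, Lemmas 1 and 4], who use them to derive a mixing rate.

The observation made here is that DC-OPF needs no mixing rate. Its network term involves only differences of multipliers across single lines, and one averaging step already controls these.

### B. Contributions and Outline

1. We prove the regret theorem of [1] without the average multiplier, a consensus-error bound or a spectral gap (Theorem 1). The constants are explicit and linear in $N$.
2. We recover, for every $T$, the numerical bound that the argument of [1] produces (Corollary 2). The constant $K_2$ printed in [1] omits a factor from that argument, and Example 1 shows that the printed value is false in general.
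3. We prove the violation bound with its sharp constant (Theorem 2 and Example 2).

Sections II–IV fix the notation, the problem and the algorithm. Section V contains the analysis, Section VI the examples, and Section VII the conclusion. The whole proof of Theorem 1 is in Section V and Appendix B, and it quotes no result from the works above.

## II. Preliminaries

### A. Notations

Vectors in $\mathbb R^N$ have one entry per bus, and $x_{i,t}$ is entry $i$ of $x_t$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\|\cdot\|_\infty$ for the maximum norm, and $\mathbf 1$ for the all-ones vector. For any real sequence $a_t$, regrouping terms gives
$$\sum_{t=1}^T\sqrt t\,(a_t-a_{t+1})=\sum_{t=1}^T\big(\sqrt t-\sqrt{t-1}\big)a_t-\sqrt T\,a_{T+1}.\tag{1}$$

### B. Convex Analysis

A differentiable convex function satisfies $f(p)-f(q)\le\langle\nabla f(p),p-q\rangle$. The projection $\mathbb P_P$ onto a closed convex set $P$ satisfies $\|\mathbb P_P[y]-q\|\le\|y-q\|$ for all $q\in P$.

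### C. Graph Theory

The network is an undirected graph $\mathcal G$ on $N$ buses. The set $\mathcal N_i$ consists of $i$ and its neighbours. Each line has a susceptance $B_{ij}=B_{ji}$, and all other entries of $B$ are zero. Define
$$(Lv)_i=\sum_{j\in\mathcal N_i}B_{ij}(v_i-v_j),\qquad b=\|B\|_\infty=\max_i\sum_j|B_{ij}| .$$
Then $L$ is symmetric, $L\mathbf 1=0$, and $\|Lv\|_\infty\le 2b\|v\|_\infty$.

## III. Problem Formulation

In round $t$, bus $i$ chooses a generation $p_{i,t}\in P_i=[0,P^g_{i,\max}]$ and an angle $\theta_{i,t}\in\Phi_i$. It then learns its cost $f_{i,t}$. Put $P=\prod_iP_i$, $\Phi=\prod_i\Phi_i$ and $f_t(p)=\sum_if_{i,t}(p_i)$. With load vector $p^l$, the power-balance residual is
$$h_t=p_t-p^l-L\theta_t .$$

A pair $(p^*,\theta^*)\in P\times\Phi$ is *feasible* if $p^*-p^l-L\theta^*=0$. Let $(p^*,\theta^*)$ minimize $\sum_{t\le T}f_t$ among feasible pairs. The static regret and the violation are
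$$\mathcal R_s(T)=\sum_{t=1}^T\big[f_t(p_t)-f_t(p^*)\big],\qquad \mathcal R^{ec}_s(T)=\Big|\sum_{t=1}^T\langle\mathbf 1,h_t\rangle\Big| .$$

*Remark 1.* Our bounds hold against every feasible pair, so they also apply when the slack-bus angle of the comparator is fixed at zero. We take $\theta^*\in\Phi$, as in [1, Lemma 1]. Corollary 1 removes this restriction.

## IV. Online Distributed Primal-Dual Algorithm

In vector form, the algorithm of [1] reads as follows.

**Algorithm 1.** Start from $p_1=\theta_1=\lambda_1=0$. For $t\ge1$, set $\tilde\lambda_t=W\lambda_t$ and
$$p_{t+1}=\mathbb P_P\big[p_t-\delta_t(\nabla f_t(p_t)+\tilde\lambda_t)\big],\tag{2}$$
$$\theta_{t+1}=\theta_t-\gamma_th_t,\tag{3}$$
$$\lambda_{t+1}=\tilde\lambda_t+\beta_tL\tilde\lambda_t+\alpha_th_t .\tag{4}$$

Here $W$ is the averaging matrix, and $\lambda_t$ holds the multipliers of the power-balance constraints.

## V. Regret Analysis

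### A. Assumptions

**Assumption 1.** Each $f_{i,t}$ is convex and differentiable, with $|f'_{i,t}|\le L_f$ on $P_i$.

**Assumption 2.** The sets $P_i\subseteq[0,C_P]$ and $\Phi_i\subseteq[-C_\theta,C_\theta]$ are compact and time-invariant, and $\theta_t\in\Phi$ for all $t$.

**Assumption 3.** $\|\lambda_t\|_\infty\le C_\lambda$ for all $t$.

**Assumption 4.** The graph $\mathcal G$ is connected and $W$ is doubly stochastic. For some $\eta\in(0,1)$, we have $W_{ij}\ge\eta$ if $j\in\mathcal N_i$, and $W_{ij}=0$ otherwise.

**Assumption 5.** The load $p^l$ does not depend on $t$.

These are the hypotheses of [1]. There, the uniform constant $L_f$ is introduced in Corollary 2, and $\theta_t\in\Phi$ is stated in Remark 4. The diagonal of $W$ is also positive there, so it falls under the bound $\eta$ on nonzero weights. Note that Assumptions 3 and 4 give $\|\tilde\lambda_t\|_\infty\le C_\lambda$.

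### B. General Relations

The first lemma measures how much one averaging step lowers the squared norm.

**Lemma 1.** *Let Assumption 4 hold. For $\lambda\in\mathbb R^N$, put $\tilde\lambda=W\lambda$ and $d_j=\max_{k\in\mathcal N_j}|\tilde\lambda_j-\tilde\lambda_k|$. Then*
$$\|\tilde\lambda\|^2+\frac\eta2\sum_jd_j^2\le\|\lambda\|^2 .$$

*Proof.* The rows and columns of $W$ sum to one, so
$$\sum_j\sum_iW_{ij}(\lambda_j-\tilde\lambda_i)^2=\|\lambda\|^2-2\langle\tilde\lambda,W\lambda\rangle+\|\tilde\lambda\|^2=\|\lambda\|^2-\|\tilde\lambda\|^2 .$$
If $d_j>0$, let $k$ attain the maximum defining it. The terms $i=j$ and $i=k$ of the inner sum contribute at least $\eta(\lambda_j-\tilde\lambda_j)^2+\eta(\lambda_j-\tilde\lambda_k)^2\ge\eta d_j^2/2$. $\square$

The second lemma expands the primal and dual updates. Lemma 1 absorbs the angle term in the dual expansion, and the two remaining cross terms are opposite.

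**Lemma 2.** *Let Assumptions 1–5 hold, with $\delta_t=\alpha_t>0$ and $\beta_t=\alpha_t^2$. For a feasible pair $(p^*,\theta^*)$, put $x_t=p_t-p^*$ and $r_t=f_t(p_t)-f_t(p^*)$. Then*

(a) $\ \|x_{t+1}\|^2\le\|x_t\|^2-2\alpha_t\langle\tilde\lambda_t,x_t\rangle-2\alpha_tr_t+N\alpha_t^2(L_f+C_\lambda)^2$,

(b) $\ \|\lambda_{t+1}\|^2\le\|\lambda_t\|^2+2\alpha_t\langle\tilde\lambda_t,x_t\rangle+N\alpha_t^2\big[D+(H+2bC_\lambda\alpha_t)^2\big]$,

*where $H=C_P+4bC_\theta$ and $D=4bC_\lambda^2+8b^2C_\theta^2/\eta$.*

*Proof.* See Appendix B. $\square$

### C. Main Results

**Theorem 1.** *Let Assumptions 1–5 hold. Run Algorithm 1 with $\alpha_t=\delta_t=1/\sqrt t$, $\beta_t=1/t$ and any $\gamma_t$. Then, for every $T\ge1$,*
$$\mathcal R_s(T)\le K_1(N)+K_2(N)\sqrt T+K_3(N)\ln T+K_4(N)\frac1{\sqrt T},$$
*where the constants, listed in Appendix A, do not depend on $T$.*

*Proof.* Let $V_t=\|x_t\|^2+\|\lambda_t\|^2$ and $G=(L_f+C_\lambda)^2+D+H^2$. Add the two parts of Lemma 2 and divide by $2\alpha_t$. The cross terms cancel, leaving
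$$r_t\le\frac{\sqrt t}2(V_t-V_{t+1})+N\Big[\frac G{2\sqrt t}+\frac{2bC_\lambda H}{t}+\frac{2b^2C_\lambda^2}{t^{3/2}}\Big].$$
Now sum over $t\le T$. For the first term, use (1) and $0\le V_t\le N(C_P^2+C_\lambda^2)$. By comparison with integrals, the sums of $t^{-1/2}$, $t^{-1}$ and $t^{-3/2}$ are at most
$$s_1=2\sqrt T-1,\qquad s_2=1+\ln T,\qquad s_3=3-2/\sqrt T,$$
respectively. Hence
$$\mathcal R_s(T)\le N\Big[\frac{C_P^2+C_\lambda^2}2\sqrt T+\frac G2s_1+2bC_\lambda Hs_2+2b^2C_\lambda^2s_3\Big],\tag{5}$$
which is the stated bound. $\square$

*Remark 2.* The proof uses neither the connectivity of $\mathcal G$ nor the angle update (3). It needs only that the angles stay in $\Phi$.

**Theorem 2.** *Let Assumption 2 hold, and run Algorithm 1 with $\gamma_t=1/\sqrt t$. Then, for every $T\ge1$,*
$$\mathcal R_s^{ec}(T)\le NC_\theta(2\sqrt T-1)\le M_1(N)\sqrt T,\qquad M_1(N)=2NC_\theta .$$

*Proof.* Put $a_t=\langle\mathbf 1,\theta_t\rangle$. By (3), $\langle\mathbf 1,h_t\rangle=\sqrt t(a_t-a_{t+1})$. Apply (1) with $a_1=0$ and $|a_t|\le NC_\theta$. $\square$

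## VI. Examples

This section is not needed for the proofs. It explains why two constants printed in [1] cannot be kept.

Both examples use $\alpha_t=\gamma_t=\delta_t=1/\sqrt t$ and $\beta_t=1/t$. We prescribe a trajectory $p_t\in P$ with $p_1=0$, which determines $\theta_t$ and $\lambda_t$ through (3) and (4). Algorithm 1 follows this trajectory under the costs
$$f_t(p)=\langle g_t,p\rangle,\qquad g_t=\sqrt t\,(p_t-p_{t+1})-\tilde\lambda_t .\tag{6}$$
Adding $2^{-t}\|p-p_t\|^2$ makes these costs strictly convex quadratics. This leaves the iterates unchanged and alters the regret by a bounded amount.

**Example 1 (the factor $1/\eta$ is necessary).** Take the path on three buses with $B_{12}=1/4$ and $B_{23}=1/8$, so that $L$ has operator norm at most $1$. Let $p^l=\mathbf 1$, $P_i=[0,2]$ and $\Phi_i=[-2,2]$. Let $L_0$ be the unweighted Laplacian of the path, and put $W=I-\eta L_0$ with $\eta$ small.

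On the plane $\mathbf 1^\perp$, where inverses are taken, $L_0$ has eigenvalues $1$ and $3$. It does not commute with $L$, because $8L=L_0+ww^\top$ and $w=(1,-1,0)^\top$ is not an eigenvector of $L_0$. So the plane has an orthonormal basis $e_1,e_2$ with
$$\Delta=\langle L_0^{-1}e_2,Le_1\rangle-\langle L_0^{-1}e_1,Le_2\rangle>0 .$$

*The trajectory.* Fix $0<\epsilon<\min(1,\Delta)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. Define
$$F(s)=\tfrac12\chi(\eta s)(e_1\cos\epsilon s+e_2\sin\epsilon s),\qquad u_t=F(\sqrt t),\qquad v_t=\sqrt t\,(u_t-u_{t+1}).$$
For small $\eta$ we have $\|F'\|,\|F''\|\le1$. Thus $\|u_t\|,\|v_t\|\le1/2$, and $v_t=-\frac12F'(\sqrt t)+O(t^{-1/2})$ uniformly in $\eta$.

Prescribe $p_t=\mathbf 1+Lu_t+v_t\in P$ for $t\ge2$. By induction, for $t\ge2$ we have $\theta_t=\mathbf 1+u_t$, $h_t=v_t$ and $\lambda_t=-\mathbf 1+y_t$, where $y_t\perp\mathbf 1$ and
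$$y_2=0,\qquad y_{t+1}=(I+L/t)Wy_t+v_t/\sqrt t .\tag{7}$$

*The assumptions.* For $2\le t\le\eta^{-2}$ we have $v_t=y_{t+1}=0$. For larger $t$, (7) gives $\|y_{t+1}\|\le(1-\eta/2)\|y_t\|+\eta/2$. Hence $\|y_t\|\le1$ throughout. Assumptions 1–5 therefore hold with $C_P=C_\theta=C_\lambda=2$ and, by (6), with $L_f$ independent of $\eta$.

*The regret.* Fix $\eta$ and let $t\to\infty$. By (7) and $v_{t+1}-v_t\to0$, the vector $\xi_t=\sqrt t\,y_t-(\eta L_0)^{-1}v_t$ satisfies $\xi_{t+1}=(W+o(1))\xi_t+o(1)$. Since $W$ has norm $1-\eta$ on the plane, $\xi_t\to0$.

Compare with the feasible pair $(\mathbf 1,0)$, for which $x_t=Lu_t+v_t$ when $t\ge2$. Then
$$-\sqrt t\,\langle\tilde\lambda_t,x_t\rangle=\frac{\psi(\sqrt t)}{2\eta}+\langle v_t,x_t\rangle+o(1),\qquad \psi=\big\langle L_0^{-1}F',\,LF-\tfrac12F'\big\rangle .$$
Here $|\langle v_t,x_t\rangle|\le1/2$. The function $\psi$ is smooth and eventually periodic, with mean $\bar\psi\ge\epsilon(\Delta-\epsilon)/8$. Comparison with an integral gives $\sum_{t\le T}\psi(\sqrt t)/\sqrt t=(2\bar\psi+o(1))\sqrt T$. By (1), the other part of (6) contributes
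$$\sum_{t\le T}\sqrt t\,\langle x_t-x_{t+1},x_t\rangle\ge\frac12\sum_{t\le T}\sqrt t\,\big(\|x_t\|^2-\|x_{t+1}\|^2\big)\ge-\frac{\sqrt T}2 .$$
Consequently,
$$\liminf_{T\to\infty}\frac{\mathcal R_s(T)}{\sqrt T}\ge\frac{\epsilon(\Delta-\epsilon)}{8\eta}-2 .$$
The $K_2$ printed in [1] stays bounded as $\eta\to0$. It therefore fails for small $\eta$, whatever the other three constants are.

**Example 2 (Theorem 2 is sharp).** On any network, fix $T\ge2$ and let $p^l=\mathbf 1$ and $P_i=[0,1+2\sqrt T]$. Prescribe $p_T=(1+2\sqrt T)\mathbf 1$, and $p_t=\mathbf 1$ for all other $t\ge2$.

Then $\theta_t=\mathbf 1$ for $2\le t\le T$, $\theta_t=-\mathbf 1$ for $t>T$, and $\lambda_t=-\theta_t$. The assumptions hold with $C_\theta=C_\lambda=1$, and $\mathcal R^{ec}_s(T)=N(2\sqrt T-1)$. This attains the first bound of Theorem 2 and exceeds the value $NC_\theta\sqrt T$ printed in [1].

## VII. Conclusion

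The regret bound for the online DC-OPF algorithm of [1] follows from a one-round inequality for $\|p_t-p^*\|^2+\|\lambda_t\|^2$. No consensus analysis is needed, because the multipliers are averaged along the same lines that carry the power. The resulting leading constant is linear in $N$ and has the correct order in $\eta$. As in [1], boundedness of the angles and multipliers is a hypothesis, which the algorithm does not itself enforce.

## Appendix

### A. Nomenclature

With $b=\|B\|_\infty$, $H=C_P+4bC_\theta$ and
$$G=(L_f+C_\lambda)^2+4bC_\lambda^2+8b^2C_\theta^2/\eta+H^2,$$
the constants of Theorem 1 are
$$\begin{aligned}
K_1(N)&=N\big(2bC_\lambda H+6b^2C_\lambda^2-G/2\big), & K_2(N)&=N\big(G+(C_P^2+C_\lambda^2)/2\big),\\
K_3(N)&=2NbC_\lambda H, & K_4(N)&=-4Nb^2C_\lambda^2 .
\end{aligned}$$

### B. Proof of Lemma 2

We omit the subscript $t$.

(a) Let $g=\nabla f_t(p_t)$. By (2) and the projection inequality, $\|x_{t+1}\|^2\le\|x-\alpha(g+\tilde\lambda)\|^2$. Expand the square, and use $\langle g,x\rangle\ge r$ and $\|g+\tilde\lambda\|_\infty\le L_f+C_\lambda$.

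(b) Let $\phi=\theta_t-\theta^*$, so that $\|\phi\|_\infty\le2C_\theta$. Feasibility gives $h=x-L\phi$, and hence $\|h\|_\infty\le H$. Squaring (4) and using the symmetry of $L$,
$$\|\lambda_{t+1}\|^2=\Big[\|\tilde\lambda\|^2-2\alpha\langle L\tilde\lambda,\phi\rangle\Big]+2\alpha\langle\tilde\lambda,x\rangle+\alpha^2\Big[2\langle\tilde\lambda,L\tilde\lambda\rangle+\|h+\alpha L\tilde\lambda\|^2\Big].$$
Since $\|L\tilde\lambda\|_\infty\le2bC_\lambda$, the second bracket is at most $N[4bC_\lambda^2+(H+2bC_\lambda\alpha)^2]$. For the first bracket,
$$\begin{aligned}
\|\tilde\lambda\|^2-2\alpha\langle L\tilde\lambda,\phi\rangle
&\overset{(i)}{\le}\|\tilde\lambda\|^2+4\alpha bC_\theta\sum_jd_j\\
&\overset{(ii)}{\le}\|\lambda\|^2+\sum_j\Big(4\alpha bC_\theta d_j-\frac\eta2d_j^2\Big)\\
&\overset{(iii)}{\le}\|\lambda\|^2+\frac{8N\alpha^2b^2C_\theta^2}{\eta},
\end{aligned}\tag{8}$$
where (i) uses $|(L\tilde\lambda)_j|\le bd_j$, (ii) is Lemma 1, and (iii) uses $cd-\eta d^2/2\le c^2/(2\eta)$. Substituting both estimates gives (b). $\square$

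### C. Corollaries

Neither corollary is used in Theorem 1. They relate it to the statement in [1], under the same assumptions and step sizes. The first covers comparators with unrestricted angles.

**Corollary 1.** *Suppose the comparator is required only to satisfy $p^*\in P$ and $\langle\mathbf 1,p^*-p^l\rangle=0$. Let $H$ be any bound for $\|p-p^l-L\theta\|_\infty$ on $P\times\Phi$. Then Lemma 2 and (5) hold with this $H$ and with $D=4bC_\lambda^2+N^2H^2/(2\eta)$.*

*Proof.* In Appendix B, replace $-L\phi$ by $z=h-x=p^*-p^l-L\theta_t$. Its entries sum to zero and are bounded by $H$ in absolute value. Therefore
$$2\langle\tilde\lambda,z\rangle\le NH\big(\max_i\tilde\lambda_i-\min_i\tilde\lambda_i\big)\le NH\sum_jd_j,$$
where the last step follows a simple path from a maximizing bus to a minimizing one. So (8) applies with $NH$ in place of $4bC_\theta$. $\square$

For the comparison of constants, put
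$$H_0=C_P+2bC_\theta,\quad A=3C_P+2bC_\theta,\quad \omega=1-\frac{\eta}{2N^2},\quad\kappa=\omega^{-2},\quad S=\sum_{l=1}^{T-2}\omega^l .$$
Substituting Corollary 9 of [1] into step (a) of the proof of its Theorem 1 gives the expression
$$\begin{aligned}
U(T)={}&2N(C_P^2+C_\lambda^2)\sqrt T+N\big[\tfrac12(L_f+C_\lambda)^2+4bC_\lambda^2+H_0^2\big]s_1+2NbC_\lambda H_0s_2+2Nb^2C_\lambda^2s_3\\
&+A\Big[2NC_\lambda+\frac{\kappa N^2\omega C_\lambda}{1-\omega}+(2N+\kappa N^2S)(H_0s_1+2bC_\lambda s_2)\Big].
\end{aligned}$$
This is the bound at the end of that proof, except that the coefficient of $\sqrt T$ is printed there with $\kappa N^2$ in place of $\kappa N^2S$. The nomenclature of [1] repeats this omission, and also copies $K_1$ with some signs reversed. Since $S\to2N^2\omega/\eta$, the leading coefficient of $U$ has order $N^4/\eta$ when the other parameters are fixed.

**Corollary 2.** *For every $T\ge1$, $\mathcal R_s(T)\le U(T)$. The same holds in Corollary 1 whenever the residual bound $H=H_0$ used in [1] is valid.*

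*Proof.* Since $H\le2H_0\le2A$, we have
$$\tfrac N2H^2s_1+2NbC_\lambda Hs_2\le 2NA(H_0s_1+2bC_\lambda s_2).$$
Every other term of (5) is bounded by its counterpart in the first line of $U$, except the term $E$ containing $1/\eta$. For $N=1$ there is no network term, and $E$ can be dropped. For $N\ge2$, both versions satisfy $E\le N^3AH_0s_1/(4\eta)$.

Suppose $T\ge2+N/\eta$. Bernoulli's inequality gives $\omega^l\ge1/2$ for integers $0\le l<N/\eta$. Hence $\kappa S\ge N/(2\eta)$ and $E\le\kappa N^2SAH_0s_1$. The right side of (5) is then at most $U(T)$.

Otherwise $T<3N/\eta$. Summing Lemma 2(a) alone, with $|\langle\tilde\lambda_t,x_t\rangle|\le NC_PC_\lambda$, gives
$$\mathcal R_s(T)\le\tfrac N2C_P^2\sqrt T+\tfrac N2(L_f+C_\lambda)^2s_1+NC_PC_\lambda T .$$
The last term is at most $N^2AC_\lambda/\eta\le A\kappa N^2\omega C_\lambda/(1-\omega)$, so again $\mathcal R_s(T)\le U(T)$. $\square$
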